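# Understanding Sample Dropping in Self-Paced Curriculum Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-paced learning (SPL) admits samples from easy to hard, and one of its axioms says that no sample weight decreases when the age grows at fixed losses. Self-paced curriculum learning (SPCL) adds a convex constraint on the weights, under which a sample can be admitted, dropped and admitted again. This paper determines how often that can happen. With $n$ samples and $K$ ages, the worst-case average number of drops per sample is $(C_r+o(1))\log^2\min(n,K)$ for every bounded, smooth, positively curved regularizer $r$. The constant $C_r$ is given exactly in terms of the latent objective. The upper bound holds for all convex curricula, and it is attained by linear curricula under a geometric age schedule. We further find the smallest constant that a regularizer can approach, show that the hard and LOG regularizers allow arbitrarily many drops on a fixed number of samples, and characterize the full-dimensional curriculum regions that never decrease a weight.

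## 1. Introduction

Curriculum learning [1] and self-paced learning (SPL) [2] both train a model on easy samples before hard ones. The first takes the order from prior knowledge. The second assigns each sample a weight, determined by its loss and by a growing age parameter. Self-paced curriculum learning (SPCL) [3] combines them by restricting the weights to a convex curriculum region.

Several studies explain what these regimes optimize. Meng et al. [4] identified a latent concave objective behind SPL. Liu et al. [5] expressed it as a concave conjugate, showed that a curriculum acts on it by sup-convolution, and computed this action for partial order, linear and group curricula. They also argued that, for a regularizer of the form $\lambda R(\mathbf v)$, monotonicity of the weights in the age $\lambda$ follows from convexity. Qu et al. [6] later gave an algorithm that tracks the solution of SPL as the age varies.

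However, a curriculum can destroy this monotonicity. Take the regularizer $\frac\lambda2\sum_i(1-v_i)^2$, the region $v_1+v_2\le1$ and the losses $(0,1)$. For $\lambda\ge1$ the first weight is $(1+1/\lambda)/2$, so the easiest sample loses weight as the learner matures. This raises a question that, to our knowledge, has not been asked: **how many times can a curriculum make the learner drop a sample that it has already admitted?**

The closest results on solution paths are qualitative. Topkis [7] proved monotonicity on lattices. González-Sanz, Nutz and Riveros Valdevenito [8] characterized the polytopes on which a quadratically regularized path never leaves a face. Bolte and Pauwels [9], extending an example of Torralba, showed that a Tikhonov path can have infinite length, so drops cannot be bounded through length. The closest quantitative result concerns a different object. Lewko and Lewko [10] extended the Rademacher–Menshov inequality to the square variation of orthogonal series. After our Theorem 1, their dyadic argument would give the order $\log^2K$ of our upper bound. It gives neither the constant nor a curriculum attaining the bound.

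This study makes three contributions. Firstly, we give an inequality that all SPCL weight sequences satisfy, and show that it essentially characterizes them. Secondly, we determine the worst-case average number of drops, including its leading constant. This is the main result, Theorem 4. Thirdly, we draw consequences for the design of the regularizer and of the curriculum. Like the SPL axiom, the main result concerns fixed losses. Corollary 5 extends the upper bound to losses that change during training.

Section 2 collects the analytic tools. Section 3 studies age paths, and Section 4 counts their drops. Section 5 treats design. The longer proofs are in the appendices.

## 2. Related contents on divergence and Fourier analysis

Bold letters denote vectors, $\succeq$ is the coordinatewise order, and $\wedge,\vee$ are the coordinatewise minimum and maximum. Logarithms are natural. Two levels $0<a<b<1$ are fixed throughout. Constants $C$ and $C_\varepsilon$ may depend on $a$, $b$ and the regularizer, and may change from line to line.

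### 2.1 Divergence

**Definition 1 (Soft Regularizer).** A soft regularizer is a continuous function $r:[0,1]\to[0,\infty)$ with $r(1)=0$ that is $C^2$ on $(0,1)$ and satisfies $r'<0<r''$ there. We write $R(\mathbf v)=\sum_i r(v_i)$.

Two examples used in [5] are the linear regularizer $(1-v)^2/2$, named after its weight function, and the exponential regularizer $v\log v-v+1$. The latent objective of one sample is
$$F(l)=\min_{v\in[0,1]}\{vl+r(v)\}.$$
Its derivative $F'$ is the weight function, and $F(\infty)=r(0)$.

**Definition 2 (Divergence [11]).** For $x,y\in[0,1]$, let
$$D(x,y)=r(x)-r(y)-r'(y)(x-y)=\int_{x\wedge y}^{x\vee y}|x-u|\,r''(u)\,du\in[0,\infty].$$
At an endpoint $y$, the term $r'(y)(x-y)$ means the one-sided directional derivative. For vectors, $D(\mathbf x,\mathbf y)=\sum_iD(x_i,y_i)$.

Let $\bar x$ be the point of $[a,b]$ nearest to $x$, and put
$$\phi(x)=\int_a^{\bar x}\sqrt{r''(u)}\,du,\qquad \rho=\phi(b).$$
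The substitution $l=-r'(u)$ expresses $\rho$ through the latent objective:
$$\rho=\int_{\{l:\ a\le F'(l)\le b\}}\sqrt{-F''(l)}\,dl .$$

**Property 1 (Comparison).** Let $\varepsilon>0$, $x,y\in[0,1]$ and $\delta=|\phi(x)-\phi(y)|$. Then:

1. $|\bar x-\bar y|^2\le C\,D(x,y)$;
2. $\delta\le(1+\varepsilon)\sqrt{2D(x,y)}+C_\varepsilon D(x,y)^{3/4}$;
3. if $x,y\in[a,b]$, then $D(x,y)\le\frac{1+\varepsilon}2\delta^2+C_\varepsilon\delta^4$.

*Proof.* The integral formula gives $D(\bar x,\bar y)\le D(x,y)$, so we may assume $x,y\in[a,b]$. Then $2D=r''(\xi)(x-y)^2$ and $\delta^2=r''(\xi')(x-y)^2$ for some $\xi,\xi'$ between $x$ and $y$. This proves item 1. It also shows that $2D/\delta^2\to1$ uniformly as $\delta\to0$, which proves items 2 and 3 for $\delta$ below some $\delta_0(\varepsilon)>0$. For $\delta\ge\delta_0$, both $\delta$ and $D$ lie between positive constants, and a large $C_\varepsilon$ suffices. ∎

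### 2.2 Hilbert transform

Let $\hat g(\xi)=\int g(s)e^{-is\xi}ds$ and $\Delta_hg(s)=g(s+h)-g(s)$. Let $\mathcal H$ be the Fourier multiplier $i\,\mathrm{sgn}\,\xi$, which is the Hilbert transform up to sign.

**Property 2 (M. Riesz and Hausdorff–Young [12]).** The operator $\mathcal H$ is an isometry of $L^2(\mathbb R)$ and is bounded on $L^4(\mathbb R)$. If $u(j)=\sum_{k\in\mathbb Z_m}c_ke^{2\pi ikj/m}$, then
$$\frac1m\sum_{j\in\mathbb Z_m}|u(j)|^4\le\Big(\sum_k|c_k|^{4/3}\Big)^3 .$$

**Property 3 (Pairing Formula).** Let $f$ be a real step function on $\mathbb R$ with finitely many jumps. Let $g$ be real, Lipschitz and compactly supported. Then
$$\int fg'=\frac1\pi\int_0^\infty\langle\Delta_hf,\mathcal H\Delta_hg\rangle\,\frac{dh}{h^2}.$$

*Proof.* The derivative of $f$ is a finite signed measure $\nu$, and $\widehat{\Delta_hf}=\hat\nu\,(e^{ih\xi}-1)/(i\xi)$. By Plancherel's theorem,
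$$\langle\Delta_hf,\mathcal H\Delta_hg\rangle=-\frac1{2\pi}\int\frac{|e^{ih\xi}-1|^2}{|\xi|}\,\hat g\,\overline{\hat\nu}\,d\xi .$$
We have $\int_0^\infty|e^{ih\xi}-1|^2h^{-2}dh=\pi|\xi|$. Fubini's theorem applies because $\hat g\in L^1$ and $\hat\nu$ is bounded. Hence the right side of the claim equals $-\frac1{2\pi}\int\hat g\,\overline{\hat\nu}=-\int g\,d\nu=\int fg'$. ∎

### 2.3 Projection

**Property 4 (Projection and Boundary [13, 14]).** Let $\Psi$ be a closed convex subset of a Euclidean space, and let $\mathcal T$ be its closed tangent cone at $\mathbf v\in\Psi$. The metric projections satisfy
$$P_\Psi(\mathbf v+\theta\mathbf u)=\mathbf v+\theta P_{\mathcal T}(\mathbf u)+o(\theta)\qquad(\theta\downarrow0).$$
If $\Psi$ is compact with nonempty interior, the points with a unique supporting hyperplane are dense in its boundary.

## 3. Age path theory for SPCL

### 3.1 SPCL regime

Following [5], a curriculum is a closed proper convex function $R_{CL}$ with domain in $[0,1]^n$. We take it to be independent of the age. A curriculum region $\Psi$ is the case where $R_{CL}$ is $0$ on $\Psi$ and $+\infty$ elsewhere. A linear curriculum is a constraint $\langle\mathbf k,\mathbf v\rangle\ge c$.

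Given losses $\mathbf l\succeq\mathbf0$ and an age $\lambda>0$, SPCL uses the weights
$$\mathbf v(\lambda,\mathbf l)=\arg\min_{\mathbf v\in[0,1]^n}\{\langle\mathbf v,\mathbf l\rangle+\lambda R(\mathbf v)+R_{CL}(\mathbf v)\}.$$
The minimizer is unique, and it is the gradient in $\mathbf l$ of the latent SPCL objective of [5]. We call $\lambda\mapsto\mathbf v(\lambda,\mathbf l)$ the age path.

**Definition 3 (Drop).** For weight vectors $\mathbf v^1,\dots,\mathbf v^K$, the number of drops $N_i$ of sample $i$ is the largest $k$ for which there are indices $s_1<t_1<\dots<s_k<t_k$ with
$$v_i^{s_j}\ge b,\qquad v_i^{t_j}\le a\qquad(1\le j\le k).$$
The total number of drops is $N=\sum_iN_i$.

Thus $N_i$ is the usual number of downcrossings of $[a,b]$. Without a curriculum, $N=0$ along every age path.

### 3.2 Age inequality

The following variant of Bregman's Pythagorean inequality [11] replaces monotonicity under an arbitrary curriculum.

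**Theorem 1 (Age Inequality).** Let $\mu<\lambda$, $\mathbf x=\mathbf v(\mu,\mathbf l)$ and $\mathbf y=\mathbf v(\lambda,\mathbf l')$. Then
$$D(\mathbf x,\mathbf y)\le R(\mathbf x)-R(\mathbf y)+\frac{\|\mathbf l'-\mathbf l\|_1}{\lambda-\mu}.$$

*Proof.* Put $\Delta=R(\mathbf x)-R(\mathbf y)$ and $A=R_{CL}(\mathbf x)-R_{CL}(\mathbf y)$. Compare $\mathbf y$ with $\mathbf y+\theta(\mathbf x-\mathbf y)$, use the convexity of $R_{CL}$, divide by $\theta$ and let $\theta\downarrow0$. This gives
$$\lambda\big(D(\mathbf x,\mathbf y)-\Delta\big)\le\langle\mathbf l',\mathbf x-\mathbf y\rangle+A .$$
The optimality of $\mathbf x$ gives $\langle\mathbf l,\mathbf x-\mathbf y\rangle+A\le-\mu\Delta$. Therefore $\lambda D(\mathbf x,\mathbf y)\le(\lambda-\mu)\Delta+\|\mathbf l'-\mathbf l\|_1$. Divide by $\lambda-\mu$ and use $D\ge0$. ∎

### 3.3 Realization by linear curricula

For fixed losses and interior weights, Theorem 1 says that $\langle\nabla R(\mathbf y),\mathbf x-\mathbf y\rangle\ge0$ whenever $\mathbf x$ precedes $\mathbf y$. The strict form of this condition is also sufficient, once one sample is added. The construction follows the idea of Afriat's theorem on revealed preference [15].

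**Theorem 2 (Realization).** Let $\mathbf u^0=\mathbf0$ and $\mathbf u^1,\dots,\mathbf u^T\in(0,1)^{n-1}$. Suppose that, for $0\le s<t\le T$,
$$\langle\nabla R(\mathbf u^t),\mathbf u^s-\mathbf u^t\rangle\ge\gamma>0,\qquad\|\nabla R(\mathbf u^t)\|_1\le\Gamma .$$
Let the ages satisfy $\lambda_{t+1}/\lambda_t\ge1+2\Gamma/\gamma$. Then there are losses $\mathbf l\succeq\mathbf0$ and a region $\Psi$ such that the first $n-1$ coordinates of $\mathbf v(\lambda_t,\mathbf l)$ equal $\mathbf u^t$ for $1\le t\le T$. The region is cut from the cube by $T$ linear curricula, contains $\mathbf0$ and $\mathbf1$, and has nonempty interior.

Appendix A contains the proof.

The restriction of $R$ to this region meets the stated hypotheses of the simplification theorem of [5]. The monotonicity claimed there must therefore be read as a statement about separable regularizers, as its notation suggests.

## 4. Drop law for SPCL

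### 4.1 Downcrossing inequality

A drop of one sample costs a fixed amount of divergence, and $R\le nF(\infty)$. This might suggest that $N=O(n)$. That reasoning fails because different samples drop over overlapping intervals of age, so their costs cannot be added. The next theorem measures the loss.

**Definition 4 (Budget).** A sequence $\mathbf v^1,\dots,\mathbf v^K\in[0,1]^n$ has budget $E$ if there are $B_1,\dots,B_K\in[0,E]$ with $D(\mathbf v^s,\mathbf v^t)\le B_s-B_t$ for all $s<t$.

**Theorem 3 (Downcrossing Inequality).** For every $\varepsilon>0$, every sequence with budget $E$ satisfies
$$N\le E\left[(1+\varepsilon)\frac4{\pi^2\rho^2}\log^2\min(K,E+1)+C_\varepsilon\right].$$
For the linear regularizer we also have
$$N\le\frac{4E(\log K+4)^2}{\pi^2(b-a)^2}.$$

Appendix B contains the proof.

### 4.2 Exact worst case

Let $\mathcal N(n,K)$ be the largest value of $N/n$ for the sequence $\mathbf v(\lambda_1,\mathbf l),\dots,\mathbf v(\lambda_K,\mathbf l)$. The maximum is over all curricula, losses and ages $\lambda_1<\dots<\lambda_K$.

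**Theorem 4 (Drop Law).** For every soft regularizer, as $\min(n,K)\to\infty$,
$$\mathcal N(n,K)=(C_r+o(1))\log^2\min(n,K),\qquad C_r=\frac{4F(\infty)}{\pi^2\rho^2}.$$
The lower bound holds for every fixed geometric schedule $\lambda_t=\lambda_1q^{t-1}$ with $q>1$. It is attained by a region with nonempty interior that contains $\mathbf0$ and $\mathbf1$ and is cut from the cube by at most $\min(n,K)$ linear curricula.

For the upper bound, Theorem 1 gives the budget $E=nF(\infty)$ with $B_t=R(\mathbf v^t)$, and Theorem 3 applies. Appendix C proves the lower bound.

Since $K$ may be arbitrarily large, the worst-case average over a whole age path is $(C_r+o(1))\log^2n$.

The extremal curriculum sends a wave of logarithmic spikes through one set of samples, while the weights of the others rise slowly. Logarithmic spikes are classical in Menshov's counterexample for orthogonal series [16]. The factor $\frac1\pi\log n$ is also familiar from triangular truncation of matrices [17].

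### 4.3 On changing losses

In actual training the model is refitted between ages, so the losses change. Unrestricted changes can move the weights at will, and any bound must account for them.

**Corollary 5 (Changing Losses).** Let $\mathbf v^t=\mathbf v(\lambda_t,\mathbf l^t)$ with increasing ages and arbitrary losses. Then Theorem 3 holds with
$$E=nF(\infty)+\sum_{t=1}^{K-1}V_t,\qquad V_t=\frac{\|\mathbf l^{t+1}-\mathbf l^t\|_1}{\lambda_{t+1}-\lambda_t}.$$

*Proof.* We have $\|\mathbf l^t-\mathbf l^s\|_1/(\lambda_t-\lambda_s)\le\sum_{s\le j<t}V_j$. By Theorem 1 we may take $B_t=R(\mathbf v^t)+\sum_{j\ge t}V_j$. ∎

## 5. Two applications for designing a SPCL regime

### 5.1 Choice of regularizer

For the two examples of Section 2, Theorem 4 gives the following constants.

| Regularizer | $F(\infty)$ | $\rho$ | $C_r$ |
|---|---|---|---|
| Linear | $1/2$ | $b-a$ | $2/\big(\pi^2(b-a)^2\big)$ |
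| Exponential | $1$ | $2(\sqrt b-\sqrt a)$ | $1/\big(\pi^2(\sqrt b-\sqrt a)^2\big)$ |

The design methods of [5] produce a regularizer from any decreasing weight function. No soft design can make the constant arbitrarily small.

**Corollary 6 (Best Constant).** Over all soft regularizers,
$$\inf_rC_r=\frac4{\pi^2\log(b/a)}.$$

*Proof.* Since $-r'(u)\ge\int_u^1r''$, we have $r(0)\ge\int_0^1vr''(v)\,dv$, with equality if $r'(1)=0$. By Cauchy–Schwarz,
$$\rho^2\le\int_a^bvr''(v)\,dv\int_a^b\frac{dv}v\le r(0)\log\frac ba .$$
Conversely, take $r(1)=r'(1)=0$ and $r''=v^{-2}$ on $[a,b]$. Extend $r''$ to a positive continuous function whose integral outside $[a,b]$ is at most $\eta$. Then $\rho=\log(b/a)$ and $r(0)\le\log(b/a)+\eta$. ∎

The near-optimal weight function is approximately $1/(l+1/b)$ on the band $[a,b]$, and falls quickly to zero below it.

Two regularizers of [5] are not soft. The hard regularizer $r(v)=1-v$ has $\rho=0$, and the LOG regularizer $r(v)=-\log v$ has $F(\infty)=\infty$. The formula for $C_r$ is infinite for both, and indeed neither admits a bound in terms of $n$.

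**Theorem 7 (Hard and LOG Regularizers).** For every $K$, there are a polyhedral region, fixed losses and $K$ ages under which one sample is dropped $\lfloor K/2\rfloor$ times. For the hard regularizer $n=3$ suffices. For the LOG regularizer $n=\lceil2b/a\rceil+2$ suffices.

*Proof.* Let $x_t=b$ for odd $t$ and $x_t=a$ for even $t$.

For the hard regularizer, take $\mathbf l=(0,0,1)$ and $\lambda_t=t$. For small $\eta>0$, let $\Psi$ be the convex hull of the points
$$\mathbf v^s=\big(x_s,\ 1-x_s+\eta s-\eta s^2/2,\ \eta s^2/2\big),\qquad1\le s\le K .$$
At age $t$ the objective is affine, and its value at $\mathbf v^s$ is $2t+\eta(s^2/2-ts)$. Its unique minimizer is $\mathbf v^t$.

For the LOG regularizer, let $\mathbf u^t$ consist of $x_t$ and $p=\lceil2b/a\rceil$ copies of $2^{t-K-1}$. For $1\le s<t$,
$$\langle\nabla R(\mathbf u^t),\mathbf u^s-\mathbf u^t\rangle=\sum_i\Big(1-\frac{u_i^s}{u_i^t}\Big)\ge1-\frac ba+\frac p2\ge1 .$$
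The last paragraph of Appendix A realizes this sequence. ∎

### 5.2 Choice of curriculum

Call a region a lattice if it is closed under $\wedge$ and $\vee$. Partial order curricula, group curricula and their combinations are lattices. The first half of the next theorem is a case of Topkis's theorem [7]. The converse needs an argument, because all samples share one regularizer and one age.

**Theorem 8 (Monotone Curricula).** If $\Psi$ is a lattice, then all weights are nondecreasing in the age, for every soft regularizer and all $\mathbf l\succeq\mathbf0$. Conversely, a region with nonempty interior and this property is a lattice. It is an intersection of constraints $\alpha v_i-\beta v_j\le c$ with $\alpha,\beta\ge0$.

Appendix D contains the proof.

The region $\langle\mathbf k,\mathbf v\rangle\le c$ with $\mathbf k\succeq\mathbf0$ and $c>0$, used in [3], lies between the two extremes. It can decrease weights, as Section 1 showed, but it causes few drops. Its weights are
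$$v_i=F'\big(l_i/\lambda+\beta(\lambda)k_i\big),$$
where $\beta(\lambda)$ is the least nonnegative number making them feasible. This number is nondecreasing in $\lambda$. Each drop starts with $\beta k_i\le-r'(b)$ and raises $\beta k_i$ by at least $r'(b)-r'(a)$. Hence
$$N_i\le\frac{-r'(a)}{r'(b)-r'(a)},$$
independently of $n$ and $K$.

## 6. Conclusion

A convex curriculum can break the easy-to-hard axiom of SPL, and we have determined by how much. Under a soft regularizer, the worst-case average number of drops is asymptotic to $C_r\log^2\min(n,K)$. The constant depends only on the height and the curvature of the latent objective. The hard and LOG regularizers show that neither curvature nor boundedness can simply be omitted. Partial order and group curricula cause no drops. We leave open the sharp bound when the number of linear constraints is much smaller than both $n$ and $K$.

## Appendix A. Proof of Theorem 2

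For a large number $L$, put
$$\mathbf l=(0,\dots,0,L),\qquad z_t=\gamma\lambda_t/L,\qquad\mathbf v^t=(\mathbf u^t,z_t),$$
and let $z_0=0$ and $\mathbf v^0=\mathbf0$. The gradient of the objective at $\mathbf v^t$ and age $\lambda_t$ is
$$\mathbf k^t=\big(\lambda_t\nabla R(\mathbf u^t),\,L_t\big),\qquad L_t=L+\lambda_tr'(z_t)=L\Big(1+\frac{z_tr'(z_t)}\gamma\Big).$$
Convexity gives $0\le-zr'(z)\le r(0)-r(z)$, which tends to $0$ with $z$. So for large $L$ we have $z_t\le1/4$ and $L/2\le L_t\le L$ for all $t$. Define
$$\Psi=\{\mathbf v\in[0,1]^n:\ \langle\mathbf k^t,\mathbf v-\mathbf v^t\rangle\ge0\ \text{ for }1\le t\le T\}.$$

We check three cases of the $t$-th constraint.

- For $0\le s<t$, we have $\langle\mathbf k^t,\mathbf v^s-\mathbf v^t\rangle\ge\lambda_t\gamma-Lz_t=0$.
- For $s>t$, we have $\langle\mathbf k^t,\mathbf v^s-\mathbf v^t\rangle\ge-\lambda_t\Gamma+\frac\gamma2(\lambda_s-\lambda_t)\ge0$.
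- For $\mathbf v$ in the cube with $v_n\ge1/2$, we have $\langle\mathbf k^t,\mathbf v-\mathbf v^t\rangle\ge-\lambda_t\Gamma+L/8\ge0$ when $L$ is large.

Thus $\Psi$ contains $\mathbf0$, every $\mathbf v^t$, and the half cube $v_n\ge1/2$. The $t$-th constraint is the first-order optimality condition at $\mathbf v^t$. Hence $\mathbf v(\lambda_t,\mathbf l)=\mathbf v^t$. ∎

For the LOG regularizer, use $z_t=\frac12+\gamma\lambda_t/L$ instead. Again $L/2\le L+\lambda_tr'(z_t)\le L$ for large $L$. The differences $z_s-z_t$ are unchanged for $s,t\ge1$. So every $\mathbf v^t$ with $t\ge1$ still lies in $\Psi$ and is optimal at age $\lambda_t$.

## Appendix B. Proof of Theorem 3

We may assume $N>0$, and hence $E>0$. The numbers $B_t$ are nonincreasing because $D\ge0$.

**Step 1: the budget at each scale.** Set $\mathbf v(s)=\mathbf v^t$ and $B(s)=B_t$ for $s\in[t,t+1)$. Extend both to $\mathbb R$ by their first and last values. For every $h>0$,
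$$\sum_i\int D\big(v_i(s),v_i(s+h)\big)\,ds\le\int\big(B(s)-B(s+h)\big)\,ds=h(B_1-B_K)\le hE. \tag{1}$$

**Step 2: test functions.** Let $f_i(s)=\phi(v_i(s))$. Choose indices $s_1<t_1<\cdots$ witnessing the $N_i$ drops of sample $i$. Let $g_i$ be the continuous function that vanishes near $-\infty$ and has derivative
$$g_i'=\sum_{j=1}^{N_i}\big(1_{[s_j,s_j+1)}-1_{[t_j,t_j+1)}\big).$$
Then $0\le g_i\le1$, and
$$\int f_ig_i'=\rho N_i,\qquad\|g_i'\|_1=\|g_i'\|_2^2=2N_i,\qquad\|g_i\|_1\le KN_i .$$
We have $\|\Delta_hg_i\|_2\le h\|g_i'\|_2$. Since $|\Delta_hg_i|\le1$, we also have
$$\|\Delta_hg_i\|_2^2\le\|\Delta_hg_i\|_1\le\min\big(h\|g_i'\|_1,\,2\|g_i\|_1\big).$$
With $\omega(h)=\min(h^2,h,K)$, it follows that
$$\sum_i\|\Delta_hg_i\|_4^4\le\sum_i\|\Delta_hg_i\|_2^2\le2N\omega(h). \tag{2}$$

**Step 3: the bound in $K$.** Bound $|\Delta_hf_i|$ by Property 1(2). Apply Cauchy–Schwarz to the first term and Hölder's inequality with exponents $4/3$ and $4$ to the second, jointly in $i$ and $s$. By (1), (2) and Property 2,
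$$\sum_i|\langle\Delta_hf_i,\mathcal H\Delta_hg_i\rangle|\le2(1+\varepsilon)(Eh)^{1/2}(N\omega(h))^{1/2}+C_\varepsilon(Eh)^{3/4}(N\omega(h))^{1/4}.$$
For $\theta>0$,
$$\int_0^\infty\Big(\frac{\omega(h)}h\Big)^\theta\frac{dh}h=\log K+\frac2\theta .$$
Property 3 therefore gives
$$\pi\rho N\le2(1+\varepsilon)\sqrt{EN}\,(\log K+4)+C_\varepsilon E^{3/4}N^{1/4}(\log K+8). \tag{3}$$

For the linear regularizer, Property 1(2) holds with $\varepsilon=C_\varepsilon=0$. Then (3) is the stated explicit bound.

In general, put $X=N/E$. By (3),
$$\pi\rho\sqrt X\le\big(2+2\varepsilon+C_\varepsilon X^{-1/4}\big)(\log K+8).$$
Either $X\le(C_\varepsilon/\varepsilon)^4$, or $\pi\rho\sqrt X\le(2+3\varepsilon)(\log K+8)$. After renaming $\varepsilon$, both cases give
$$N\le E\Big[(1+\varepsilon)\frac4{\pi^2\rho^2}\log^2K+C_\varepsilon\Big]. \tag{4}$$

**Step 4: the bound in $E$.** Fix $0<\eta<(b-a)/2$. By Property 1(1), there is $\tau\in(0,1]$ such that $D(x,y)<\tau$ implies $|\bar x-\bar y|<\eta$.

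Group the indices $t$ by the value of $\lfloor B_t/\tau\rfloor$. The groups are intervals, and there are at most $(E+1)/\tau$ of them. Let $t'$ be the first index in the group of $t$. Then $D(v_i^{t'},v_i^t)<\tau$. So $v_i^t\ge b$ implies $v_i^{t'}\ge b-\eta$, and $v_i^t\le a$ implies $v_i^{t'}\le a+\eta$.

The subsequence of first indices therefore has at least $N$ drops for the levels $a+\eta$ and $b-\eta$. It still has budget $E$. Apply (4) to it with these levels. Their value of $\rho$ tends to the original one as $\eta\to0$. Choosing $\eta$ in terms of $\varepsilon$ and absorbing $\log(1/\tau)$ proves (4) with $E+1$ in place of $K$. ∎

## Appendix C. Proof of the lower bound in Theorem 4

Fix $\varepsilon\in(0,1/4)$ and $q>1$, and let $M=\min(n,K)$ be large. Implied constants may depend on $\varepsilon$ and $q$. Let $m$ be the largest even integer at most $M/\log^4M$, and put
$$w=\lfloor\varepsilon n/m\rfloor,\qquad p=n-1-wm,\qquad\kappa=(1+2\varepsilon)\frac{\pi^2\rho^2}{4\log^2M}.$$
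For large $M$ we have $w\ge\varepsilon n/(2m)$ and $p\ge(1-2\varepsilon)n$.

**Step 1: a wave with small divergence.** Let $I$ be the set of odd positive integers below $m/2$. For $j\in\mathbb Z_m$, define
$$f(j)=\frac\rho2+c\sum_{k\in I}\frac{\cos(2\pi kj/m)}k,\qquad c=\frac\rho{2\sum_{k\in I}1/k}=(1+o(1))\frac\rho{\log M}.$$
Then $0\le f\le\rho$, $f(0)=\rho$ and $f(m/2)=0$. Let $x(j)\in[a,b]$ solve $\phi(x(j))=f(j)$. Thus $x(0)=b$ and $x(m/2)=a$.

Let $h\ge1$ be an integer. The Fourier coefficients of $\Delta_hf$ at $\pm k$, for $k\in I$, have modulus $\frac ck|\sin(\pi kh/m)|$. All others vanish. The Fourier series of the triangle wave gives
$$\sum_{k\ge1\text{ odd}}\frac{\sin^2k\theta}{k^2}=\frac\pi4\,\mathrm{dist}(\theta,\pi\mathbb Z).$$
By Parseval's identity,
$$\sum_j|\Delta_hf(j)|^2\le2mc^2\cdot\frac\pi4\cdot\frac{\pi h}m=\frac{\pi^2}2c^2h .$$
For $\theta>0$ we also have
$$\sum_{k\ge1}\min(\theta,1/k)^{4/3}\le\int_0^\infty\min(\theta,1/u)^{4/3}du=4\theta^{1/3}.$$
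Taking $\theta=\pi h/m$ in Property 2 gives $\sum_j|\Delta_hf(j)|^4\le512\pi c^4h$.

Since $c\to0$, Property 1(3) now yields $\sum_jD(x(j),x(j+h))\le\kappa h$ for large $M$, uniformly in $h$. By periodicity,
$$\sum_{j\in\mathbb Z_m}D\big(x(j),x(j+h)\big)\le\kappa\min(h,m). \tag{5}$$

**Step 2: slowly rising weights.** Fix $0<\alpha<\beta<1$ with $r(\alpha)-r(\beta)\ge(1-\varepsilon)r(0)$. Put
$$\sigma=(1+2\varepsilon)\frac{w\kappa}p,\qquad T=\Big\lfloor\frac{r(\alpha)-r(\beta)}\sigma\Big\rfloor .$$
For $1\le t\le T$, define the increasing sequence $y_t\in[\alpha,\beta]$ by $r(y_t)=r(\alpha)-t\sigma$.

Let $1\le s<t\le T$ and $h=\min(t-s,m)$. Convexity gives $h\sigma\le-r'(y_{t-h})(y_t-y_{t-h})$. Hence
$$r'(y_t)(y_s-y_t)\ge-r'(y_t)(y_t-y_{t-h})\ge\frac{r'(y_t)}{r'(y_{t-h})}\,h\sigma .$$
The last ratio tends to $1$ uniformly. Indeed, $h\sigma\le m\sigma=O(\kappa)\to0$, and $r'\circ r^{-1}$ is continuous and nonzero on $[r(\beta),r(\alpha)]$. So for large $M$,
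$$p\,r'(y_t)(y_s-y_t)\ge(1+\varepsilon)\,w\kappa\min(t-s,m). \tag{6}$$

**Step 3: realization.** Let $\mathbf u^t\in(0,1)^{n-1}$ consist of $w$ copies of the vector $(x(j+t))_{j\in\mathbb Z_m}$, followed by $p$ copies of $y_t$.

The sum $\sum_jr(x(j+t))$ does not depend on $t$. So the wave coordinates contribute exactly $-w\sum_jD(x(j+s),x(j+t))$ to $\langle\nabla R(\mathbf u^t),\mathbf u^s-\mathbf u^t\rangle$. By (5) and (6),
$$\langle\nabla R(\mathbf u^t),\mathbf u^s-\mathbf u^t\rangle\ge\varepsilon w\kappa=:\gamma\qquad(1\le s<t\le T).$$
For $\mathbf u^0=\mathbf0$ the left side is at least $p\alpha|r'(\beta)|$, which exceeds $\gamma$ for large $M$.

All coordinates lie in a fixed compact subset of $(0,1)$, so we may take $\Gamma=O(n)$. Both $T$ and $\Gamma/\gamma$ are then
$$O\big(n/(w\kappa)\big)=O(m\log^2M)=O(M/\log^2M).$$
Choose $J=O(\log M)$ with $q^J\ge1+2\Gamma/\gamma$. Since $TJ=O(M/\log M)\le K$, the schedule contains $T$ ages spaced $J$ steps apart. Theorem 2 realizes $\mathbf u^1,\dots,\mathbf u^T$ at these ages, using $T\le M$ linear curricula.

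**Step 4: counting.** Each of the $wm$ wave coordinates visits $b$ and then $a$ once per period. It is therefore dropped at least $T/m-2$ times. The remaining ages of the schedule cannot reduce this count. Hence
$$\frac Nn\ge\frac{wT-2wm}n\ge\frac{(1-\varepsilon)(1-2\varepsilon)}{(1+2\varepsilon)^2}\cdot\frac{4r(0)}{\pi^2\rho^2}\log^2M-3 .$$
Since $\varepsilon$ is arbitrary and $r(0)=F(\infty)$, the lower bound follows. ∎

## Appendix D. Proof of Theorem 8

**Sufficiency.** Write $\mathcal E_\lambda(\mathbf v)=\langle\mathbf v,\mathbf l\rangle+\lambda R(\mathbf v)$. Let $\mathbf x$ and $\mathbf y$ be the minimizers on $\Psi$ at ages $\mu<\lambda$. Separability gives
$$\mathcal E_\mu(\mathbf x\wedge\mathbf y)-\mathcal E_\mu(\mathbf x)+\mathcal E_\lambda(\mathbf x\vee\mathbf y)-\mathcal E_\lambda(\mathbf y)=(\lambda-\mu)\big(R(\mathbf x\vee\mathbf y)-R(\mathbf y)\big)\le0 .$$
By uniqueness of the minimizers, $\mathbf x\vee\mathbf y=\mathbf y$.

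**Necessity at generic points.** Call a boundary point $\mathbf x$ generic if its coordinates are distinct, lie in $(0,1)$, and it has a unique supporting hyperplane. Let $\mathbf k$ be the outward normal at such a point. We claim that $\mathbf k$ has at most one positive and at most one negative entry.

Choose any positive losses with $l_i>l_j$ whenever $x_i<x_j$, and any positive diagonal matrix $Q$. There is a soft regularizer with $-r'(x_i)=l_i$ and $r''\equiv Q_{ii}$ near $x_i$. To obtain it, interpolate $-r'$ by a positive $C^1$ function on $[0,1]$ with negative derivative.

Put $\theta=1-1/\lambda$. Up to an additive constant,
$$\mathcal E_\lambda(\mathbf v)/\lambda=D(\mathbf v,\mathbf x)-\theta\langle\mathbf l,\mathbf v-\mathbf x\rangle .$$
This function is convex, and it is quadratic near $\mathbf x$. So for small $|\theta|$, the point $\mathbf v(\lambda,\mathbf l)$ is the projection of $\mathbf x+\theta Q^{-1}\mathbf l$ onto $\Psi$ in the inner product given by $Q$.

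Let $\theta\to0$ from a side on which $\theta\langle\mathbf k,Q^{-1}\mathbf l\rangle\ge0$. The tangent cone is a halfspace, so Property 4 gives
$$\mathbf v(\lambda,\mathbf l)=\mathbf x+\theta Q^{-1}(\mathbf l-\nu\mathbf k)+o(|\theta|),\qquad\nu=\frac{\sum_ik_il_i/Q_{ii}}{\sum_ik_i^2/Q_{ii}} .$$
Monotonicity forces $\mathbf l\succeq\nu\mathbf k$.

Suppose $k_ik_j>0$ for some $i\ne j$. Letting $Q_{jj}\to0$ gives $\nu\to l_j/k_j$, and hence $l_i/l_j\ge k_i/k_j$. Exchanging $i$ and $j$ gives equality. But $l_i/l_j$ can be varied, which is a contradiction. This proves the claim.

**Separation.** Let $\mathbf z\notin\Psi$. Let $U$ be the set of boundary points that lie strictly between $\mathbf z$ and an interior point of $\Psi$. This set is nonempty and relatively open in the boundary. Every supporting halfspace at a point of $U$ excludes $\mathbf z$.

Consider the finitely many hyperplanes $v_i=v_j$, $v_i=0$ and $v_i=1$. If they do not cover $U$, then $U$ contains a generic point by Property 4. If they cover $U$, then one of them contains all boundary points in some ball centered at a point of $U$. Each of the two open half balls then lies wholly inside or wholly outside $\Psi$, and they cannot both lie inside. By convexity, that hyperplane supports $\Psi$.

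In either case, $\mathbf z$ violates a valid constraint $\alpha v_i-\beta v_j\le c$ with $\alpha,\beta\ge0$. So $\Psi$ is an intersection of such halfspaces. Each of them is closed under $\wedge$ and $\vee$, and therefore so is $\Psi$. ∎

## References

[1] Y. Bengio, J. Louradour, R. Collobert and J. Weston, Curriculum learning, ICML, 2009.

[2] M. P. Kumar, B. Packer and D. Koller, Self-paced learning for latent variable models, NIPS, 2010.

[3] L. Jiang, D. Meng, Q. Zhao, S. Shan and A. G. Hauptmann, Self-paced curriculum learning, AAAI, 2015.

[4] D. Meng, Q. Zhao and L. Jiang, What objective does self-paced learning indeed optimize?, arXiv:1511.06049.

[5] S.-Q. Liu, Z.-L. Ma, D.-Y. Meng, K.-D. Wang and Y. Zhang, Understanding self-paced learning under concave conjugacy theory, arXiv:1805.08096.

[6] X. Qu, D. Li, X. Zhao and B. Gu, GAGA: Deciphering age-path of generalized self-paced regularizer, NeurIPS, 2022.

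[7] D. M. Topkis, Minimizing a submodular function on a lattice, Operations Research 26 (1978).

[8] A. González-Sanz, M. Nutz and A. Riveros Valdevenito, Monotonicity in quadratically regularized linear programs, arXiv:2408.07871.

[9] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999.

[10] A. Lewko and M. Lewko, Estimates for the square variation of partial sums of Fourier series and their rearrangements, arXiv:1106.0871.

[11] L. M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, USSR Computational Mathematics and Mathematical Physics 7 (1967).

[12] Y. Katznelson, An Introduction to Harmonic Analysis, 3rd ed., Cambridge University Press, 2004.

[13] E. H. Zarantonello, Projections on convex sets in Hilbert space and spectral theory, in Contributions to Nonlinear Functional Analysis, Academic Press, 1971.

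[14] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[15] S. N. Afriat, The construction of utility functions from expenditure data, International Economic Review 8 (1967).

[16] B. S. Kashin and A. A. Saakyan, Orthogonal Series, American Mathematical Society, 1989.

[17] J. R. Angelos, C. C. Cowen and S. K. Narayan, Triangular truncation and finding the norm of a Hadamard multiplier, Linear Algebra and its Applications 170 (1992).
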